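# Tail Bounds at the Exact Exponent for α-Weighted Scheduling in Single-Hop Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary backlog $Q$ of a single-hop switched network with independent Bernoulli arrivals and load $\rho<1$, scheduled by the MW-$\alpha$ policy. Shah, Tsitsiklis and Zhong bounded its tail by an exponential whose rate can be far below the large deviations exponent $\theta^*$. When $\theta^*$ is finite, we prove that at every threshold $r$, $\log\mathbb P(\|Q\|_{1+\alpha}\ge r)$ differs from $-\theta^*r$ by $O(\log(2+\theta^*r))$ if $\alpha\ge1$, and by $O((1+\theta^*r)^{(1-\alpha)/(1+\alpha)})$ if $\alpha<1$. The constants depend only on $\alpha$, the number of queues, and an upper bound on $\theta^*/(1-\rho)$. They are uniform in heavy traffic, provided that no arrival rate approaches one.

For every $\alpha<1$ the power $(1-\alpha)/(1+\alpha)$ is best possible: a fixed network with six queues attains it along a sequence of thresholds. We also prove a maximal inequality with the same exponent for networks that start empty.

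## 1. Introduction

This paper concerns overflow probabilities in switched networks. Such a network consists of $M$ queues, of which only certain subsets can be served together. Input-queued switches and wireless networks with interference are the standard examples. The MW-$\alpha$ policies, which go back to Tassiulas and Ephremides [15], serve a feasible subset that maximizes the sum of the $\alpha$-th powers of the queue lengths.

To size a buffer, one needs the overflow probability at a given threshold and a given load. Large deviations theory fixes the load and sends the threshold to infinity. Heavy traffic theory sends the load $\rho$ to one and considers thresholds of order $1/(1-\rho)$. We look for one estimate that covers both regimes, and for the true size of its error.

**Related Prior Work.** Our starting point is the work of Shah, Tsitsiklis and Zhong [11]. Using the drift method of [1], they prove an exponential tail bound for $\|Q\|_{1+\alpha}$ beyond an offset [11, Theorem 3.2]. Its rate is at most $(1-\rho)/(4M\bar\nu)$, where $\bar\nu$ is the expected $(1+\alpha)$-norm of the arrivals in one slot. For an $m$-port switch, their upper and lower estimates of the true rate differ by a factor of order $m^3$. For $\alpha<1$, their proof needs an offset of order $(1-\rho)^{-1/\alpha}$, which exceeds the heavy traffic scale. They also prove a polynomial maximal inequality for $\alpha\ge1$.

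The exact decay rate at a fixed load, and the optimality of MW-$\alpha$ for it, are due to Venkataramanan and Lin [17, 18]. Our $\theta^*$ is another expression for that rate and is not itself new. Such limit theorems leave an error $o(r)$ in the logarithm, with no uniformity in the load. Heavy traffic analyses give limit laws or moments at the scale $1/(1-\rho)$; see [14, 9].

Jhunjhunwala, Hurtado-Lange and Maguluri [6] connect the two regimes for join-the-shortest-queue, where they obtain the exact exponent with a linear prefactor. They also treat single-server and $M/M/n$ queues. Shah, Walton and Zhong [12] compute the tail exponent of a different policy for switched networks.

Over finite horizons and for $\alpha=1$, Sharifnassab, Tsitsiklis and Golestani [13] bound the deviation of the backlog from its fluid path. Also for $\alpha=1$, Liang, Tang and Xu [8] determine the worst-case peak backlog up to constant factors, under more general arrivals than ours.

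**Our Contributions.** All results are for single-hop networks with independent Bernoulli arrivals.

First, when $\theta^*<\infty$, we replace the rate in [11] by $\theta^*$ and bound the remainder at every threshold. The remainder is logarithmic in $\theta^*r$ for $\alpha\ge1$, and of order $(\theta^*r)^{(1-\alpha)/(1+\alpha)}$ for $\alpha<1$. For fixed $\alpha$ and $M$, the bound is uniform over all networks and loads for which $\theta^*/(1-\rho)$ stays bounded.

Second, we show by an example that the power $(1-\alpha)/(1+\alpha)$ cannot be lowered, even at a fixed load. Hence $e^{-\theta^*r}$ describes the tail up to a polynomial factor, in every network with $\theta^*<\infty$, if and only if $\alpha\ge1$.

Third, for a network that starts empty, we prove a maximal inequality with the same exponent and remainder. It gives the leading constant of the peak backlog over horizons much longer than $(1-\rho)^{-2}$, again when $\theta^*/(1-\rho)$ is bounded.

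The main difficulty is that $\|\cdot\|_{1+\alpha}$ has unbounded curvature when $\alpha<1$. Smoothing each coordinate, as in [11], yields a gradient that may favor a schedule which the policy does not choose. We construct a smooth norm whose gradient never does so.

Convex functions adapted to finitely many directions appear in the work of Dupuis and Ishii [3], and finiteness plays a similar role in the perceptron boundedness theorem [2]. Treating coordinates in order of size recalls Vavasis and Ye [16]. Gradients that vanish at empty queues are used by Meyn [10]. Our exponential test functions follow Hajek [4], and our general lower bound is a classical random walk estimate, as in Kingman [7].

**Organization of the Paper.** Section 2 gives the model and Section 3 states the results. Section 4 constructs the Lyapunov norms and proves a drift inequality. Sections 5 and 6 derive the stationary and transient bounds, and Section 7 lists open questions. The Appendix proves that the remainder is sharp for $\alpha<1$ and evaluates $\theta^*$ for uniformly loaded input-queued switches in heavy traffic.

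## 2. Model and Notation

### 2.1 Notation

Fix $\alpha>0$ and put $p=1+\alpha$ and $q=1+1/\alpha$. We write $\|\cdot\|$ for the $p$-norm on $\mathbb R^M$ and $\|\cdot\|_*$ for its dual, the $q$-norm. Let $\varphi(x)_i=\operatorname{sign}(x_i)|x_i|^\alpha$, and let $e_i$ be the $i$-th unit vector. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Switched Network Model

**The Model.** We use the model of [11]. The feasible schedules form a set $\mathcal S\subset\{0,1\}^M$, and each queue is served by at least one of them. The queue vector $Q(\tau)\in\mathbb Z_+^M$ satisfies
$$Q(\tau+1)=[Q(\tau)-\sigma(\tau)]^++a(\tau),\qquad \sigma(\tau)\in\mathcal S .$$
The $a_i(\tau)$ are independent Bernoulli variables with means $\lambda_i$. We put $A(\tau)=\sum_{n<\tau}a(n)$.

**Load.** For $y\ge0$, let $h(y)=\max_{\sigma\in\mathcal S}y\cdot\sigma$. The load is
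$$\rho=\max\{\lambda\cdot y:\ y\ge0,\ h(y)\le1\},$$
which agrees with the definition in [11] by linear programming duality. We assume throughout that $0<\rho<1$, and we write $\varepsilon=1-\rho$. For $y\ge0$ we have $\lambda\cdot y\le\rho h(y)$ and $\|y\|_\infty\le h(y)$.

**The MW-$\alpha$ Policy.** The policy picks $\sigma(\tau)$ to maximize $\sigma\cdot\varphi(Q(\tau))$. Ties are resolved by any fixed rule that depends only on the current state. The resulting Markov chain is known to have a stationary law $\pi$ (see [11]). Every state leads to $0$, so $\pi$ is unique and $\pi(0)>0$.

**The Tail Exponent.** Let $\Lambda_i(t)=\log(1-\lambda_i+\lambda_ie^t)$ and $\Lambda(y)=\sum_i\Lambda_i(y_i)$. Define
$$\theta^*=\inf\{\|y\|_*:\ y\ge0,\ \Lambda(y)>h(y)\},$$
with $\inf\emptyset=\infty$. By continuity, $\Lambda(y)\le h(y)$ whenever $y\ge0$ and $\|y\|_*\le\theta^*$.

We will use two elementary estimates. For $t\ge0$ and $y\in[0,1]^M$,
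$$\Lambda(ty)\le\sum_i\lambda_i(e^{ty_i}-1)\le(e^t-1)\,\lambda\cdot y\le\rho\,\frac{1+e^t}{2}\,t\,h(y),\tag{1}$$
$$e^{-t}\lambda_i(1-\lambda_i)\le\Lambda_i''(t)\le e^{t}\lambda_i(1-\lambda_i).\tag{2}$$

## 3. Summary of Results

The remainder in our bounds is
$$R_\alpha(s)=\begin{cases}\log(2+s),&\alpha\ge1,\\ (1+s)^{(1-\alpha)/(1+\alpha)},&0<\alpha<1.\end{cases}$$
Given $\kappa\ge2$, we call a rate $\theta$ *admissible* if
$$2\varepsilon\le\theta\le\min\{\theta^*,\kappa\varepsilon\}.$$

### 3.1 Stationary regime

**Exponential Bound on Tail Probabilities.**

**Theorem 3.1.** *Let $\alpha>0$ and $\kappa\ge2$, and consider a network as in Section 2.2.*

*(a) There is a constant $K$, depending only on $\alpha,M,\kappa$, such that under MW-$\alpha$, for every admissible $\theta$ and every $r\ge0$,*
$$\mathbb P_\pi(\|Q\|\ge r)\le\exp\{-\theta r+KR_\alpha(\theta r)\}.$$

*(b) If $\theta^*<\infty$, then under every policy and for every $r\ge0$,*
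$$\liminf_{\tau\to\infty}\mathbb P(\|Q(\tau)\|\ge r)\ge e^{-\theta^*(r+M)}.$$

In particular, if $\theta^*\le\kappa\varepsilon$, then under MW-$\alpha$,
$$\big|\log\mathbb P_\pi(\|Q\|\ge r)+\theta^*r\big|\le K'(\alpha,M,\kappa)\,R_\alpha(\theta^*r)\qquad\text{for all }r\ge0.\tag{3}$$
For a fixed $\lambda$ with $\theta^*<\infty$, one may take $\kappa=\theta^*/\varepsilon$. The next result shows that a single $\kappa$ suffices in heavy traffic when the rates stay away from one.

**Proposition 3.2.** *We always have $\theta^*\ge2\varepsilon$. If $\max_i\lambda_i\le1-\delta$ and $\varepsilon\le\delta/(22M)$, then $\theta^*\le22M^2\varepsilon/\delta$.*

Thus $\theta=2\varepsilon$ is always admissible with $\kappa=2$. This rate does not depend on $M$. Integrating the corresponding bound gives $\mathbb E_\pi\|Q\|\le C(\alpha,M)/\varepsilon$ for every $\alpha>0$.

**Sharpness of the Remainder.**

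**Theorem 3.3.** *There is a network with six queues and a fixed $\lambda$ with $\rho<1$ such that, for every $\alpha\in(0,1)$, we have $\theta^*<\infty$ and, under MW-$\alpha$,*
$$0<\limsup_{r\to\infty}\frac{\log\mathbb P_\pi(\|Q\|\ge r)+\theta^*r}{r^{(1-\alpha)/(1+\alpha)}}<\infty .$$

### 3.2 Transient regime

**Theorem 3.4.** *Let $\alpha>0$ and $\kappa\ge2$. Consider a network as in Section 2.2 under MW-$\alpha$, with $Q(0)=0$. Put $Q^*(T)=\max_{\tau\le T}\|Q(\tau)\|$.*

*(a) There is a constant $K=K(\alpha,M,\kappa)$ such that, for every admissible $\theta$, every $T\in\mathbb Z_+$ and every $r\ge0$,*
$$\mathbb P(Q^*(T)\ge r)\le(1+\varepsilon^2T)\exp\{-\theta r+KR_\alpha(\theta r)\}.$$

*(b) Along any sequence of pairs $(\lambda,T)$ with $\theta^*\le\kappa\varepsilon$ and $\varepsilon^2T\to\infty$,*
$$\frac{\theta^*Q^*(T)}{\log(\varepsilon^2T)}\to1\quad\text{in probability.}$$

For $T\ge\varepsilon^{-2}$, part (a) with $\theta=2\varepsilon$ implies the bound $CT\varepsilon^{1-\alpha}r^{-1-\alpha}$ of [11, Theorem 3.3], without the restriction $\alpha\ge1$.

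## 4. MW-α Policies: A Drift Inequality

We first describe the gradients that agree with the policy.

**Definition 4.1.** For $x\in\mathbb R^M$, let $\mathcal C(x)$ be the set of all $y$ such that $v\cdot y\le0$ for every $v\in\{-1,0,1\}^M$ with $v\cdot\varphi(x)\le0$.

This is a closed convex cone. It contains $\varphi(x)$ and is unchanged when $x$ is multiplied by a positive number.

**Lemma 4.2.** *Under MW-$\alpha$, every $y\in\mathcal C(Q(\tau))$ is nonnegative and satisfies*
$$y\cdot(Q(\tau+1)-Q(\tau))=y\cdot a(\tau)-h(y).$$

*Proof.* Taking $v=-e_i$ gives $y_i\ge0$. If $Q_i(\tau)=0$, then $v=e_i$ gives $y_i=0$, so unused service contributes nothing. Taking $v=\sigma-\sigma(\tau)$ for each $\sigma\in\mathcal S$ gives $y\cdot\sigma(\tau)=h(y)$. ∎

Put $\nu=\max\{0,(1-\alpha)/(2\alpha)\}$. The following norms are our Lyapunov functions.

**Proposition 4.3.** *For every $\eta\in(0,1/2]$ there are a norm $V$ and a number $H$, with $1\le H\le C(\alpha,M)\eta^{-\nu}$, such that:*

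*(i) $(1-\eta)\|x\|\le V(x)\le\|x\|$ for all $x$;*

*(ii) for each $x\ne0$ there is $y\in\mathcal C(x)$ with $1/2\le\|y\|_*\le1$ and*
$$V(x+d)\le V(x)+y\cdot d+H\,\frac{\|d\|_\infty^2}{V(x)}\qquad\text{for all }d.$$

Write $\mathcal G\Psi(x)=\mathbb E[\Psi(Q(\tau+1))-\Psi(x)\mid Q(\tau)=x]$ for the drift under MW-$\alpha$. Let $\chi(w)=e^w/(1+w)$.

**Theorem 4.4.** *Let $\theta$ be admissible, and put $\theta_j=(1-2^{-j})\theta$. For every $j\ge0$ there is a function $\Psi_j$ on $\mathbb Z_+^M$ with*
$$\Psi_j(0)=0,\qquad\Psi_j(x)\ge\cosh(\theta_j\|x\|)-1,\qquad\mathcal G\Psi_j(x)\le\varepsilon^2\big(B_j-\chi(\theta_j\|x\|)\big).$$
*Here $\log B_j=C\sum_{i=1}^j2^{i\nu}$, and $C$ depends only on $\alpha,M,\kappa$.*

We prove Proposition 4.3 first, beginning with the easy case. In its proof, constants depend only on $\alpha$ and $M$.

### 4.1 Proof of Proposition 4.3: α ≥ 1

Take $V=\|\cdot\|$ and $y=\varphi(x)/\|x\|^\alpha$, so that $\|y\|_*=1$. At $z\ne0$, the second derivative of $\frac12\|\cdot\|^2$ in direction $d$ is
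$$(p-1)\|z\|^{2-p}\sum_i|z_i|^{p-2}d_i^2-(p-2)\|z\|^{2-2p}(\varphi(z)\cdot d)^2 .$$
Since $p\ge2$, Hölder's inequality bounds this by $\alpha\|d\|^2$. Hence
$$\|x+d\|^2\le\|x\|^2+2\|x\|\,y\cdot d+\alpha\|d\|^2.$$
Concavity of the square root gives (ii) with $H=\alpha M$. ∎

### 4.2 Proof of Proposition 4.3: α ∈ (0,1)

Now $q>2$. The functions $L(z)=\|z\|^p/p$ and $L^*(y)=\|y\|_*^q/q$ are convex conjugates. We add to the formula $L(z)=\max_y\{y\cdot z-L^*(y)\}$ a small reward for exact linear relations among the coordinates of $y$. The maximizer will then have no near ties other than exact ones.

**The cost of moving a coordinate.** For $w,u,t\ge0$, let
$$D(w,u)=\frac{w^q-u^q}{q}-u^{q-1}(w-u),\qquad\psi(w,t)=(w+t)^{q-2}t^2 .$$
Taylor's formula gives
$$D(w,u)=(q-1)(w-u)^2\int_0^1(1-\xi)\big((1-\xi)u+\xi w\big)^{q-2}d\xi .$$
The integral is comparable to $\max(w,u)^{q-2}$, and $\max(w,u)\le w+|w-u|\le2\max(w,u)$. So there is $c_1=c_1(q)\ge1$ with
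$$c_1^{-1}\psi(w,|w-u|)\le D(w,u)\le c_1\psi(w,|w-u|).\tag{4}$$
The function $\psi$ is nondecreasing in both arguments, and
$$k^2\psi(w,t)\le\psi(w,kt)\le k^q\psi(w,t)\qquad\text{for }k\ge1.\tag{5}$$

**The reward.** Set $c_2=M\sqrt{c_1M}$, and define
$$N_M=1,\quad N_{j-1}=2N_j^2,\qquad m_M=M(c_2+1),\quad m_{j-1}=N_jm_j .$$
Both sequences are nonincreasing in $j$. Fix $\Theta>1$ with
$$\Theta^2>M(c_1+1)(2m_1)^q.\tag{6}$$

Let $\mathcal V_j$ be the set of integer vectors $v$ with $\|v\|_\infty\le N_j$ whose last nonzero entry is in position $j$. Let $\mathcal W=\{y:y_1\ge\dots\ge y_M\ge0\}$. We say that $j$ is *locked* at $y\in\mathcal W$ if $v\cdot y=0$ for some $v\in\mathcal V_j$.

For a scale $s\in(0,1]$ and $y\in\mathcal W$, define
$$n_j(y)=\sum_{i\le j,\ i\text{ locked}}2^{M-i},\qquad t_j(y)=s\,\Theta^{n_j(y)},\qquad b(y)=\sum_{j\text{ locked}}\psi(y_j,t_j(y)).$$
The $j$-th term of $b$ depends only on $y_1,\dots,y_j$.

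Suppose that $y,y'\in\mathcal W$ agree before position $j$, and that $j$ is locked at $y'$ but not at $y$. Since $2^{M-j}>\sum_{i>j}2^{M-i}$, we then have
$$t_j(y')\ge\Theta\,t_M(y).\tag{7}$$

Extend $b$ to $\mathbb R^M$ by invariance under permutations and sign changes of the coordinates. Put
$$U(z)=\max_y\{y\cdot z-L^*(y)+b(y)\}.\tag{8}$$
Being locked is a closed condition, and extra locks only increase $b$. So $b$ is upper semicontinuous. Also $0\le b(y)\le C(\|y\|_\infty+s)^{q-2}s^2$, so the maximum is attained. The function $U$ is convex and even, and every maximizer in (8) is a subgradient of $U$ at $z$.

**Lemma 4.5.** *For every $z$ there are a maximizer $y$ in (8) and a number $t\in[s,\Theta^{2^M}s]$ such that:*

*(a) $\|y-\varphi(z)\|_\infty\le c_2t$;*

*(b) for every $v\in\{-1,0,1\}^M$, either $v\cdot y=0$ or $|v\cdot y|>M(c_2+1)t$.*

*Proof.* By symmetry we may assume $z\in\mathcal W$. By the rearrangement inequality, some maximizer $y$ lies in $\mathcal W$. Put $u=\varphi(z)$ and $t=t_M(y)$, and use the convention $y_0=\infty$. On $\mathcal W$, the objective in (8) equals $L(z)+\Gamma(y)$, where
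$$\Gamma(y)=b(y)-\sum_iD(y_i,u_i).$$

(a) Fix $j$. Define $y'\in\mathcal W$ by $y_i'=y_i$ for $i<j$ and $y_i'=\min(u_i,y_{j-1})$ for $i\ge j$.

For $i\ge j$, the point $y_i'$ minimizes $D(\cdot,u_i)$ on the interval $[0,y_{j-1}]$, which contains $y_i$. Therefore
$$D(y_i,u_i)-D(y_i',u_i)=D(y_i,y_i')+\big((y_i')^{q-1}-u_i^{q-1}\big)(y_i-y_i')\ge D(y_i,y_i').$$
Also $b(y)-b(y')\le M\psi(y_j,t)$. As $\Gamma(y')\le\Gamma(y)$, it follows that $D(y_j,y_j')\le M\psi(y_j,t)$. By (4) and (5),
$$|y_j-y_j'|\le\sqrt{c_1M}\,t .$$
Finally, $y_1'=u_1$, and for $j>1$ we have $|y_j'-u_j|=[u_j-y_{j-1}]^+\le|u_{j-1}-y_{j-1}|$. Induction gives $|y_j-u_j|\le j\sqrt{c_1M}\,t$.

(b) Call $j$ *bad* if $0<|v\cdot y|\le m_jt$ for some $v\in\mathcal V_j$. If (b) fails, some index is bad. Let $j$ be the smallest bad index, with witness $v$.

We claim that $j$ is not locked at $y$. Suppose that $v'\in\mathcal V_j$ has $v'\cdot y=0$. Eliminate coordinate $j$ by setting $v''=v_j'v-v_jv'$. Then
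$$\|v''\|_\infty\le2N_j^2,\qquad0<|v''\cdot y|\le N_jm_jt .$$
The last nonzero position of $v''$ is therefore a bad index smaller than $j$. This proves the claim.

Keep $y_1,\dots,y_{j-1}$ fixed, and consider the values of the $j$-th coordinate that make $y$ orthogonal to some vector of $\mathcal V_j$. This finite set contains $0$ and $y_j-(v\cdot y)/v_j$. If $j>1$, it also contains $y_{j-1}$. An element $w$ closest to $y_j$ thus satisfies
$$0\le w\le y_{j-1},\qquad|w-y_j|\le m_1t .$$
Put
$$y'=\big(y_1,\dots,y_{j-1},\,w,\,\min(y_{j+1},w),\dots,\min(y_M,w)\big)\in\mathcal W .$$
We compare $\Gamma(y')$ with $\Gamma(y)$. The terms with index below $j$ coincide. For the others we have three estimates.

- Index $j$ is locked at $y'$. By (7) and (5), it contributes at least $\Theta^2\psi(w,t)$ to $b(y')$.
- The terms of $b(y)$ with index at least $j$ total at most $M\psi(y_j,t)\le M\psi(w,2m_1t)$.
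- For $i\ge j$ we have $y_i'\le w$ and, by (a), $|y_i'-u_i|\le(m_1+c_2)t\le2m_1t$. Hence $D(y_i',u_i)\le c_1\psi(w,2m_1t)$.

By (5) and (6),
$$\Gamma(y')-\Gamma(y)\ge\big[\Theta^2-M(c_1+1)(2m_1)^q\big]\psi(w,t)>0 .$$
This contradicts the choice of $y$. ∎

**Smoothing.** Let $\delta=(s/2)^{1/\alpha}\le s$. If $\|x-z\|_\infty\le\delta$, then $\|\varphi(x)-\varphi(z)\|_\infty\le2\delta^\alpha=s$. For the maximizer $y$ of Lemma 4.5 at $z$, part (a) then gives
$$|v\cdot(y-\varphi(x))|\le M(c_2+1)t\qquad\text{for all }v\in\{-1,0,1\}^M .$$
By part (b), $v\cdot y>0$ forces $v\cdot\varphi(x)>0$. A finite convex function is differentiable almost everywhere. So for almost every $z$ with $\|x-z\|_\infty\le\delta$,
$$\nabla U(z)\in\mathcal C(x),\qquad\|\nabla U(z)-\varphi(x)\|_\infty\le Cs.\tag{9}$$
Moreover $U\ge L$ everywhere. Part (a) and the bound on $b$ give $U\le L+Cs^2$ on the unit ball.

Let $\mu$ be a fixed smooth, even probability density supported in $[-1,1]^M$. Set
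$$F(x)=\int U(x+\delta\xi)\mu(\xi)\,d\xi .$$
The function $F$ is smooth, convex and even, and $\nabla F(x)\in\mathcal C(x)$ by (9). Since $\int\partial_k\mu=0$,
$$\partial_k\nabla F(x)=-\delta^{-1}\int\big(\nabla U(x+\delta\xi)-\varphi(x)\big)\,\partial_k\mu(\xi)\,d\xi .$$
Hence all second derivatives of $F$ are bounded by $Cs/\delta$. Convexity and $\int\xi\mu(\xi)\,d\xi=0$ give
$$0\le F(x)-U(x)\le\delta\int\big(\nabla U(x+\delta\xi)-\varphi(x)\big)\cdot\xi\,\mu(\xi)\,d\xi\le Cs^2 .$$
Thus $F\ge L$ everywhere, and $F\le L+c_3s^2$ on the unit ball for some constant $c_3\ge1$.

**The norm.** Choose $s$ so that $pc_3s^2=\eta$. The set $\{F\le1/p\}$ is convex and symmetric. It contains $\{\|x\|\le1-\eta\}$ and lies in $\{\|x\|\le1\}$. It is therefore the unit ball of a norm $V_0$, and $V=(1-\eta)V_0$ satisfies (i). Note also that $1/p-F(0)\ge1/4$.

Let $V_0(x)=1$. Then $\nabla F(x)\cdot x\ge F(x)-F(0)>0$. The vector
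$$\bar y=\frac{\nabla F(x)}{\nabla F(x)\cdot x}$$
lies in $\mathcal C(x)$ and is a subgradient of $V_0$ at $x$. In particular, $1\le\|\bar y\|_*\le1/(1-\eta)\le2$.

For $\|d\|\le1/4$, put $x'=(x+d)/(1+\bar y\cdot d)$. Then $\nabla F(x)\cdot(x'-x)=0$ and $\|x'-x\|\le6\|d\|$, so
$$F(x')\le1/p+C(s/\delta)\|d\|^2 .$$
If $V_0(x')>1$, convexity of $F$ on the segment $[0,x']$ gives
$$(V_0(x')-1)\,(1/p-F(0))\le F(x')-1/p .$$
So in all cases $V_0(x')\le1+C(s/\delta)\|d\|^2$. Multiplying by $1+\bar y\cdot d$, we obtain
$$V_0(x+d)\le1+\bar y\cdot d+C(s/\delta)\|d\|^2 .$$
This also holds for $\|d\|>1/4$, because $V_0(x+d)-1-\bar y\cdot d\le4\|d\|$ and $s/\delta\ge1$.

Homogeneity now gives (ii), with $y=(1-\eta)\bar y$ and $H=Cs/\delta$. Since $s/\delta$ is a constant multiple of $\eta^{-(1-\alpha)/(2\alpha)}$, the proof is complete. ∎

### 4.3 Proof of Theorem 4.4

From here to the end of Section 6, constants may also depend on $\kappa$.

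Let $y\ge0$ satisfy $1/2\le\|y\|_*\le1$, and put $g_y(t)=\Lambda(ty)-th(y)$. This function is convex, and $g_y(\theta)\le0$. Since $\rho e^\varepsilon\le1$ and $h(y)\ge1/(2M)$, estimate (1) gives
$$g_y(\varepsilon)\le-\varepsilon^2h(y)/2\le-\varepsilon^2/(4M).$$
By convexity,
$$g_y(t)\le-\frac{\varepsilon^2}{4M}\Big(1-\frac t\theta\Big)\qquad\text{for }\varepsilon\le t\le\theta.\tag{10}$$

**One scale.** Fix $j\ge1$ and let $\eta=2^{-j}$. Take $V$ and $H$ from Proposition 4.3 with parameter $\eta/2$. Set
$$t=(1-\eta/2)\theta\in[\varepsilon,\kappa\varepsilon],\qquad\Phi_j=\cosh(tV)-1 .$$
Given $Q(\tau)=x$, write $w=tV(x)$, $d=Q(\tau+1)-x$ and $\Delta=V(x+d)-V(x)$. Then $\|d\|_\infty\le1$, $|\Delta|\le M$ and $\theta_j\|x\|\le w\le\theta\|x\|$.

The identity $\cosh(w+u)=e^u\sinh w+e^{-w}\cosh u$ gives
$$\mathcal G\Phi_j(x)=(\mathbb Ee^{t\Delta}-1)\sinh w+e^{-w}\big(\mathbb E\cosh(t\Delta)-1\big).$$
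The second term is at most $C\varepsilon^2$, and the first vanishes at $x=0$.

For $x\ne0$, take $y$ from Proposition 4.3(ii). Since $\Delta\le y\cdot d+H/V(x)$ and $\Delta\le M$, the mean value theorem gives
$$e^{t\Delta}\le e^{t\,y\cdot d}+te^{tM}H/V(x).$$
By Lemma 4.2 and (10), $\mathbb Ee^{t\,y\cdot d}=e^{g_y(t)}\le1-c\eta\varepsilon^2$. The first term is therefore at most
$$\varepsilon^2\Big(CH\,\frac{\sinh w}{w}-c\eta\sinh w\Big).$$
We have $\sinh w\le w\chi(w)$, $2\sinh w\ge w\chi(w)-1$ and $\chi\ge1$. So for all $x$,
$$\mathcal G\Phi_j(x)\le\varepsilon^2\chi(w)\,(C_1H-c_4\eta w),\tag{11}$$
with positive constants $C_1,c_4$.

Write $f_j(x)=\chi(\theta_j\|x\|)$. On $[0,\infty)$, the function $\chi$ is increasing and satisfies $\chi(u+u')\le e^{u'}\chi(u)$.

If $c_4\eta w\ge C_1H+1$, the right side of (11) is at most $-\varepsilon^2f_j(x)$. Otherwise $\eta\theta\|x\|\le2\eta w\le CH$, and so
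$$f_j(x)\le\chi(w)\le\chi(\theta\|x\|)\le e^{2\eta\theta\|x\|}f_{j-1}(x)\le e^{CH}f_{j-1}(x).$$
Since $H\le C2^{j\nu}$, in both cases
$$\mathcal G\Phi_j\le\varepsilon^2\big(\exp(C_2\,2^{j\nu})\,f_{j-1}-f_j\big).\tag{12}$$

**Combining the scales.** Put $\Psi_0=0$ and $B_0=1$, and define
$$\Psi_j=\Phi_j+\exp(C_2\,2^{j\nu})\Psi_{j-1},\qquad B_j=\exp(C_2\,2^{j\nu})B_{j-1}.$$
Since $f_0=1$, induction with (12) gives $\mathcal G\Psi_j\le\varepsilon^2(B_j-f_j)$. The other two claims follow from $\Phi_j(0)=0$ and $\Psi_j\ge\Phi_j$. ∎

## 5. Exponential Bound under MW-α

### 5.1 Proof of Theorem 3.1(a)

Start the chain at $0$. Summing the drift inequality and using $\Psi_j\ge0$, we get
$$\frac1T\sum_{\tau<T}\mathbb E\,\chi(\theta_j\|Q(\tau)\|)\le B_j .$$
The averaged laws converge to $\pi$, so Fatou's lemma gives $\mathbb E_\pi\chi(\theta_j\|Q\|)\le B_j$. With $s=\theta r$, Markov's inequality yields
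$$\mathbb P_\pi(\|Q\|\ge r)\le B_j(1+s)\exp(-s+2^{-j}s).$$

Choose $j=\lceil(1+\nu)^{-1}\log_2(2+s)\rceil$. If $\alpha\ge1$, then $\nu=0$, so $2^{-j}s\le1$ and $\log B_j=Cj$. If $\alpha<1$, both $2^{-j}s$ and $\log B_j$ are at most $C(1+s)^{\nu/(1+\nu)}$, and $\nu/(1+\nu)=(1-\alpha)/(1+\alpha)$. In either case,
$$\log B_j+2^{-j}s+\log(2+s)\le KR_\alpha(s).\tag{13}$$
This proves the bound. ∎

### 5.2 Proof of Proposition 3.2

We have $\rho(1+e^{2\varepsilon})/2\le1$, because $e^{2\varepsilon}\le(1+\varepsilon)/(1-\varepsilon)$. By (1), $\Lambda(y)\le h(y)$ whenever $y\ge0$ and $\|y\|_\infty\le2\varepsilon$. Hence $\theta^*\ge2\varepsilon$.

For the upper bound, take $y\ge0$ with $h(y)=1$ and $\lambda\cdot y=\rho$. Then $y\in[0,1]^M$. By the Cauchy–Schwarz inequality, $\sum_i\lambda_iy_i^2\ge\rho^2/M\ge1/(4M)$. For $t=22M\varepsilon/\delta\le1$, estimate (2) gives
$$\Lambda(ty)-h(ty)\ge-\varepsilon t+\frac{\delta t^2}{8eM}>0 .$$
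So $\theta^*\le t\|y\|_*\le tM$. ∎

### 5.3 Proof of Theorem 3.1(b)

By compactness there is $y^*\ge0$ with $\|y^*\|_*=\theta^*$ and $\Lambda(y^*)=h(y^*)$. Consider the random walk $S_n=y^*\cdot A(n)-nh(y^*)$. Its steps are at most $M\theta^*$, and $\mathbb Ee^{S_n}=1$. Under every policy,
$$\theta^*\|Q(\tau)\|\ge y^*\cdot Q(\tau)\ge\max_{n\le\tau}(S_\tau-S_n).\tag{14}$$
The right side has the same law as $\max_{n\le\tau}S_n$.

Let $\tilde{\mathbb P}$ have density $e^{S_n}$ on the first $n$ slots. Under $\tilde{\mathbb P}$, the mean step is $\theta^*g_y'(\theta^*)$, where $y=y^*/\theta^*$. Inequality (10) holds with $\theta=\theta^*$, since its proof does not involve $\kappa$. As $g_y(\theta^*)=0$, the mean step is at least $\varepsilon^2/(4M)$.

So $\zeta=\inf\{n:S_n\ge\theta^*r\}$ is finite $\tilde{\mathbb P}$-almost surely, and
$$\mathbb P(\zeta<\infty)=\tilde{\mathbb E}e^{-S_\zeta}\ge e^{-\theta^*(r+M)} .$$
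Let $\tau\to\infty$ in (14). ∎

## 6. Transient Analysis

**Proof of Theorem 3.4(a).** By Theorem 4.4, the process
$$1+\Psi_j(Q(\tau))+(T-\tau)\varepsilon^2B_j,\qquad0\le\tau\le T,$$
is a nonnegative supermartingale. This compensation is the device of [11, Lemma 7.1]. With $s=\theta r$, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P(Q^*(T)\ge r)\le\frac{1+\varepsilon^2TB_j}{\cosh(\theta_jr)}\le2B_j(1+\varepsilon^2T)\exp(-s+2^{-j}s).$$
Now apply (13). ∎

**Proof of Theorem 3.4(b).** Put $u=\log(\varepsilon^2T)$ and fix $\eta\in(0,1)$. Since $R_\alpha(s)=o(s)$, part (a) with $\theta=\theta^*$ gives $\mathbb P(\theta^*Q^*(T)\ge(1+\eta)u)\to0$.

For the other direction, let $\theta^*r=(1-\eta)u$ and use the notation of Section 5.3. Wald's identity gives $\tilde{\mathbb E}\zeta\le4M\theta^*(r+M)/\varepsilon^2$. Put $n=\lceil8M\theta^*(r+M)/\varepsilon^2\rceil$, so that $n\le Cu/\varepsilon^2$ for large $u$. By Markov's inequality, $\tilde{\mathbb P}(\zeta\le n)\ge1/2$. Therefore
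$$\mathbb P(\zeta\le n)\ge\tfrac12e^{-\theta^*(r+M)}\ge ce^{-(1-\eta)u}.$$
For large $u$, the interval $[0,T]$ contains at least $ce^u/u$ disjoint blocks of $n$ slots. Their arrivals are independent, so (14) gives
$$\mathbb P(Q^*(T)<r)\le\exp(-ce^{\eta u}/u)\to0 .\qquad∎$$

## 7. Discussion

Every MW-$\alpha$ policy attains the best possible decay rate for its own norm. The remainder separates $\alpha\ge1$ from $\alpha<1$. In the example of the Appendix, small queues carry enough weight to pull the large queues out of balance. This raises the overflow probability by a stretched exponential factor, which the decay rate does not detect.

Several questions remain open. For $\alpha\ge1$, we have not determined the least degree of the polynomial prefactor. For $\alpha<1$, our constants grow very rapidly with $M$, and we do not know whether they must. The lower bound in Theorem 3.3 uses specially tuned rates and is proved only along a sequence of thresholds. The remainder may be smaller for generic rates.

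## Appendix A. Tightness of the Upper Bound

### A.1 Proof of Theorem 3.3

**The Network.** Take $M=6$ and
$$\mathcal S=\{e_1,\ e_2,\ e_3,\ e_4+e_5+e_6\}.$$
Fix $\lambda_4=10^{-3}$. For a small $u>0$, choose $\lambda_1=\lambda_2=\lambda_3$ so that $\sum_{i\le4}\Lambda_i(u)=u$. By strict convexity, $\sum_{i\le4}\lambda_i<1$. As $u\to0$, we have $\lambda_1\to0.333$, and $\sum_{i\le4}\lambda_i(1-\lambda_i)$ tends to a limit $\bar v>0.6$.

Define
$$\beta=\frac14\Big(\sum_{i\le4}\Lambda_i'(u)-1\Big),\qquad f=\Lambda_4'(u)-\beta,\qquad\lambda_5=\lambda_6=f .$$
The function $\sum_{i\le4}\Lambda_i(t)-t$ vanishes at $0$ and at $u$. Taylor's formula therefore gives
$$\beta/u\to\bar v/8,\qquad(f-\lambda_4)/u\to\lambda_4(1-\lambda_4)-\bar v/8<0 .$$
So for small $u$ we have $\beta>0$, $0<f<\lambda_4$ and $\rho=\sum_{i\le4}\lambda_i<1$.

Let $w^*=(1,1,1,1,0,0)$. The tilted rates $\tilde\lambda=\nabla\Lambda(uw^*)$ satisfy
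$$\tilde\lambda=\bar\sigma+\beta w^*,\qquad\bar\sigma=\Big(\tfrac{1-f}3,\tfrac{1-f}3,\tfrac{1-f}3,f,f,f\Big).\tag{15}$$

**Lemma A.1.** *If $u$ is small enough, then $\theta^*=4^{1/q}u$ for every $\alpha\in(0,1)$.*

*Proof.* We have $\Lambda(tw^*)>t=h(tw^*)$ for $t>u$, so $\theta^*\le4^{1/q}u$. By convexity along rays, it remains to prove that $\Lambda(uw)\le uh(w)$ for all $w\ge0$ with $\sum_iw_i^q=4$. Such a $w$ lies in $[0,2]^6$, since $q>2$.

Put $d=w-w^*$. Let $\omega$ be the difference between the largest and the smallest of the four numbers $w_1,w_2,w_3,w_4+w_5+w_6$. Then
$$h(w)-\bar\sigma\cdot w\ge f\omega .$$
For $i\le4$, Bernoulli's inequality gives $w_i^q\ge(1+d_i)(1+(q-1)d_i)$. Summing, we get
$$\sum_{i\le4}d_i\le-\frac{q-1}q\,d_4^2\le-\frac{d_4^2}2.\tag{16}$$

Next, $4=\sum_iw_i^q\le4h(w)^q$, so $h(w)\ge1$. For $i\le3$ we have $h(w)-1-\omega\le d_i\le h(w)-1$. With (16), this gives $h(w)-1\le|d_4|/3+\omega$. Hence
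$$|d_i|\le\frac{|d_4|}3+\omega\quad(i\le3),\qquad d_5+d_6\le h(w)-1-d_4\le2|d_4|+\omega ,$$
and $d_5,d_6\ge0$.

Expand $\Lambda$ around $uw^*$ and use (15). For some $\xi_i\in[0,2u]$,
$$\begin{aligned}\frac{\Lambda(uw)}u-h(w)&=\bar\sigma\cdot w-h(w)+\beta\sum_{i\le4}d_i+\frac u2\sum_i\Lambda_i''(\xi_i)d_i^2\\&\le-(f-Cu)\,\omega-u\Big(\frac{\bar v}{16}-\frac{\bar v}{18}-\frac52\lambda_4-o(1)\Big)d_4^2 .\end{aligned}$$
Here $C$ is absolute, and $o(1)$ tends to zero with $u$, uniformly in $w$ and $q$. Since $\bar v/144>0.004>\frac52\lambda_4$ and $f\to\lambda_4$, the right side is nonpositive for small $u$. ∎

Fix such a $u$ and some $\alpha\in(0,1)$. Constants may now depend on both. Start the network empty, and let $\tilde{\mathbb P}$ be its law under the arrival rates $\tilde\lambda$. Put
$$S(\tau)=\sum_{i\le4}A_i(\tau)-\tau,\qquad W=\sum_{i\le4}Q_i,\qquad Z=\max_{i,j\le4}|Q_i-Q_j| .$$
Then $W(\tau)\ge S(\tau)$. On the first $\tau$ slots, $d\mathbb P/d\tilde{\mathbb P}=e^{-uS(\tau)}$.

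Under $\tilde{\mathbb P}$, the sum $W$ grows linearly. The next lemma shows that queues 5 and 6 prevent the first four queues from staying balanced.

**Lemma A.2.** *There is $\zeta>0$ such that, with $\tilde{\mathbb P}$-probability tending to one as $n\to\infty$, some $\tau\in[n,3n]$ satisfies $Z(\tau)>\zeta n^{1/(1+\alpha)}$ and $S(\tau)\ge3\beta n$.*

*Proof.* Put $\ell=\zeta n^{1/(1+\alpha)}$ and $k=\lceil n^{\alpha/(1+\alpha)}\rceil$. Since $\alpha<1$, we have $k=o(\sqrt n)$ and $\sqrt n=o(\ell)$.

Place $\lfloor n/k^2\rfloor$ disjoint blocks of $k^2$ slots in $[2n,3n]$. Call a block *uneven* if $A_5-A_6$ increases by at least $3k$ over it. By the central limit theorem, the probability that a block is uneven has a positive limit.

By Kolmogorov's and Chebyshev's inequalities, there is thus $p_0>0$, independent of $\zeta$, such that with probability tending to one:

1. $|A_i(\tau)-\tilde\lambda_i\tau|\le\ell$ for all $i$ and all $\tau\le3n$;
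2. at least $p_0n/k^2$ blocks are uneven.

Fix $\zeta<\min\{(\beta/2)^{1-\alpha},\,p_0/16\}$, and work on this event with $n$ large. On $[n,3n]$ we have $S(\tau)\ge4\beta\tau-4\ell\ge3\beta n$. Suppose, for a contradiction, that $Z\le\ell$ throughout $[n,3n]$.

Then $Q_i\ge\beta n/2$ on this interval for $i\le4$. So for $i,j\le4$,
$$|Q_i^\alpha-Q_j^\alpha|\le(\beta n/2)^{\alpha-1}\ell<n^{\alpha^2/(1+\alpha)}\le k^\alpha .$$
Consequently the fourth schedule is used whenever $\max(Q_5,Q_6)\ge k$.

Consider either of the intervals $[n,2n]$ and $[2n,3n]$. Let $G$ be the number of its $n$ slots that use the fourth schedule. By (15) and property 1, the change in $3Q_4-Q_1-Q_2-Q_3$ over the interval is within $12\ell$ of $4(fn-G)$. This change is at most $6\ell$ in absolute value. Hence
$$|G-fn|\le5\ell.\tag{17}$$

Applied to $[n,2n]$, (17) shows that some slot does not use the fourth schedule. In that slot $\max(Q_5,Q_6)<k$. At most one packet reaches each queue per slot, so $Q_5,Q_6\le k$ from then until time $3n$.

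Now apply (17) to $[2n,3n]$. The unused service at queue 6 equals $G$, minus the arrivals to queue 6, plus the change in $Q_6$. It is at most
$$5\ell+2\ell+k\le8\ell .$$

On the other hand, queues 5 and 6 are offered the same service, and $Q_5-Q_6$ changes by at most $2k$ over a block. So queue 6 leaves at least $k$ units of service unused in each uneven block. By property 2, the total is at least
$$p_0n/k\ge\tfrac12p_0n^{1/(1+\alpha)}>8\ell .$$
This is a contradiction. ∎

**Completing the Proof.** Let $\gamma=(1-\alpha)/(1+\alpha)$. When $W>0$, write $Q_i=(1+d_i)W/4$ for $i\le4$. Then $\sum_{i\le4}d_i=0$, $d_i\in[-1,3]$ and $\max_i|d_i|\ge2Z/W$.

On $[-1,3]$ we have $(1+d)^p\ge1+pd+cd^2$. Summing and taking $p$-th roots gives
$$4^{1/q}\|Q\|\ge W+cZ^2/W .$$
At the time $\tau$ of Lemma A.2 we have $S(\tau)\le W(\tau)\le12n$. By Lemma A.1, there is therefore $c_5>0$ with
$$\theta^*\|Q(\tau)\|\ge uS(\tau)+c_5n^\gamma .$$

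The pair $(\tau,S(\tau))$ takes $O(n^2)$ values. So for large $n$ there are a deterministic time $\tau_n$ and an integer $j_n\in[3\beta n,12n]$ such that
$$\tilde{\mathbb P}\big(S(\tau_n)=j_n,\ \|Q(\tau_n)\|\ge r_n\big)\ge cn^{-2},\qquad r_n=\frac{uj_n+c_5n^\gamma}{\theta^*}.$$
Undoing the change of measure and using stationarity, we obtain
$$\begin{aligned}\mathbb P_\pi(\|Q\|\ge r_n)&\ge\pi(0)\,\mathbb P\big(\|Q(\tau_n)\|\ge r_n\mid Q(0)=0\big)\\&\ge c\,\pi(0)\,n^{-2}\exp(-\theta^*r_n+c_5n^\gamma).\end{aligned}$$
Since $r_n$ is of order $n$, the upper limit in Theorem 3.3 is positive. It is finite by (3). ∎

### A.2 The Exponent for the Input-Queued Switch

In an $m$-port switch, $M=m^2$ and $\mathcal S$ is the set of permutation matrices.

**Proposition A.3.** *Let $m\ge2$ and $\lambda_{ij}=\rho/m$. For every $\alpha>0$,*
$$\lim_{\rho\to1}\frac{\theta^*}{1-\rho}=\frac{2m}{m-1}\,m^{\alpha/(1+\alpha)} .$$

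*Proof.* Put $v=(\rho/m)(1-\rho/m)$, and let $y\ge0$ satisfy $\|y\|_*\le t$. By duality for the assignment problem [5], there are $u_i,w_j\ge0$ with $y_{ij}\le u_i+w_j$ and $\sum_iu_i+\sum_jw_j=h(y)$. By Hölder's inequality, every row and column sum of $y$ is at most $m^{1/p}t$. Hence
$$\sum_{i,j}y_{ij}^2\le\sum_{i,j}y_{ij}(u_i+w_j)\le m^{1/p}t\,h(y).$$
By (2), $\Lambda(y)\le(\rho+\frac12vm^{1/p}te^t)h(y)$. So $\theta^*\ge t$ whenever $te^t\le2\varepsilon m^{1/q}/(mv)$.

Conversely, let $y$ equal $t$ on one row and $0$ elsewhere. Then $h(y)=t$, and (2) gives $\Lambda(y)\ge\rho t+\frac12mv\,t^2e^{-t}$. So $\theta^*\le m^{1/q}t$ whenever $te^{-t}>2\varepsilon/(mv)$.

Since $mv\to(m-1)/m$ as $\rho\to1$, the two bounds give the limit. ∎

**Comparison.** The appendix of [11] places this constant between $m^{-1-2/(1+\alpha)}/100$ and approximately $2m^{2\alpha/(1+\alpha)}$. Proposition A.3 gives its exact value. Together with (3), it shows that for fixed $m$ and uniform rates, under MW-$\alpha$,
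$$-\frac1s\log\mathbb P_\pi\big((1-\rho)\|Q\|_{1+\alpha}\ge s\big)\longrightarrow\frac{2m}{m-1}\,m^{\alpha/(1+\alpha)}$$
as $s\to\infty$ and $\rho\to1$, at any relative speed.
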